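\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\N{\mathcal{N}}
\def\e{\epsilon}
\def\n{\nabla}
\def\la{\langle}
\def\ra{\rangle}
\def\lbd{\lambda}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{Complexity Bounds for Ill-conditioned Nonconvex\\ Finite-sum Optimization in a Prescribed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of component evaluations needed to find a point with $\|\n f(x)\|^2\le\e$, where $f$ is the average of $m$ functions on $\R^n$ that are $L$-smooth and $\mu$-weakly convex. We treat the ill-conditioned case $\kappa:=L/\mu\ge m$. Proximal-point methods solve about $T=\mu D^0/\e$ convex subproblems, where $D^0$ bounds the initial gap. We show that the same variables can be made to hide a new hard subproblem at every step, even when $T$ is much larger than $n$. More specifically, if $n$ and $T$ are at least polylogarithmic in the parameters, then every randomized method needs $T\min\{\sqrt{m\kappa},\,n+m\sqrt n\}$ evaluations, up to logarithmic factors. We also give a randomized method that uses $T(m\sqrt n+n^{c_0})$ evaluations up to logarithmic factors, for an absolute constant $c_0$. Together with known methods, this shows that the lower bound is tight up to logarithmic factors when $m\ge n^{c_0}$, when $m$ is at most logarithmic, and when $\kappa\le mn+n^2/m$.

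\vspace{.1in}
\noindent{\bf Keywords:} nonconvex optimization, finite-sum optimization, lower complexity bounds, proximal-point methods, path-following methods.
\end{abstract}

\noindent{\bf AMS subject classification:} 90C26, 90C60, 90C25, 68Q17

\section{Introduction}
Statistical estimation with a mildly nonconvex penalty leads to problems of the form
\begin{equation}\label{prob}
\min_{x\in\R^n}\{f(x):=\tfrac1m\textstyle\sum_{i=1}^m f_i(x)\},
\end{equation}
where, for some $0<\mu\le L$ and every $i$,
\begin{equation}\label{assum}
\n f_i \text{ is $L$-Lipschitz},\qquad f_i+\tfrac\mu2\|\cdot\|^2\text{ is convex},\qquad f(0)-\inf f\le D^0 .
\end{equation}
We seek an $\e$-stationary point, i.e., a point with $\|\n f(x)\|^2\le\e$. By scaling, the difficulty of this task depends only on $m$, $n$ and
\[
\kappa:=L/\mu,\qquad T:=\mu D^0/\e .
\]
Lan and Yang \cite{LY} observed that $\kappa\ge m$ is typical when a convex loss is combined with a small nonconvex penalty. Their RapGrad method solves $\O(T)$ strongly convex proximal subproblems. In this regime it spends $\tilde\O(\sqrt{m\kappa})$ evaluations on each.

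In such applications the dimension $n$ is fixed by the model, while $T$ grows without bound as $\e\to0$. All the subproblems involve the same $m$ functions of the same $n$ variables, and RapGrad already passes information from one subproblem to the next. One may therefore hope that later subproblems become cheap once a method has explored all $n$ directions. This paper asks whether that hope is justified, and how large $n$ must be for the bound of RapGrad to be optimal.

Let us first review the available lower bounds. Woodworth and Srebro \cite{WS} showed that $\sqrt{m\kappa}$ is the right order for strongly convex sums in high dimension. Carmon et al.\ \cite{CDHS} proved the $\Omega(1/\e)$ bound for one nonconvex function. Zhou and Gu \cite{ZG} matched the bound of RapGrad for $\kappa\ge m$, up to a logarithmic factor, within the class of linear-span methods. Recent work treats individually smooth components \cite{PTJ} and nonsmooth weakly convex functions \cite{LP}. These results rest on chains in which each stage occupies coordinates of its own. The dimension of the nonconvex instances thus grows polynomially with $1/\e$, so they do not address our question.

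A different line of work fixes the dimension. For one function with $\mu=L$, stationary points in very small dimension can be found faster than by gradient descent \cite{Vav,BM,HZ}. For convex problems, the center-of-gravity method needs $\tilde\O(n)$ full gradients regardless of the condition number \cite{NY}. Applied to the proximal subproblems, it solves \eqref{prob} with $\tilde\O(Tmn)$ evaluations. Dong et al.\ \cite{Dong} improved the convex bound when each component depends on few coordinates.

Our contribution has three parts. Firstly, we prove a converse to the proximal-point reduction. Given one convex finite sum and a suitable sequence of proximal problems for it, we build a weakly convex finite sum whose stationary points cannot be found without solving the sequence. The construction is a binary counter with hidden digits, and it needs only polylogarithmically many additional variables.

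Secondly, we construct two convex finite sums in dimension $\O(n)$ whose proximal problems remain hard after all earlier ones have been solved. If $\kappa\ge m$, and $n$ and $T$ are at least polylogarithmic in the parameters, this gives the lower bound
\begin{equation}\label{rate}
\tilde\Omega\left(T\min\{\sqrt{m\kappa},\ n+m\sqrt n\}\right)
\end{equation}
for all randomized methods (Theorem~\ref{thm:lower}). Under these assumptions RapGrad is therefore optimal, up to logarithmic factors, as soon as $n\ge\kappa/m$.

Thirdly, we show that this threshold is sharp when there are many components. We solve the subproblems by a randomized path-following method and obtain the bound $\tilde\O(T(m\sqrt n+n^{c_0}))$ (Theorem~\ref{thm:upper}). Hence \eqref{rate} is tight for $m\ge n^{c_0}$. It is also tight for a single function, where it reads $T\min\{\sqrt\kappa,n\}$. A gap remains for intermediate $m$ when $\kappa>mn+n^2/m$.

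Several ingredients have earlier sources. Our first convex instance is a smoothed maximum of linear functions, as in \cite{NY,GN}. The second distributes the links of a chain among the components, as in \cite{WS}. It hides them behind a common convex set, an idea adapted from the wall function of Bubeck et al.\ \cite{BJLLS}. The algorithm combines the entropic barrier \cite{BE}, which was also used in \cite{Dong}, with proximal path-following \cite{TKC}, sampling in the manner of Clarkson \cite{Cl}, and linear control variates \cite{JZ}.

Section~\ref{sec:lower} presents the lower bound, Section~\ref{sec:upper} presents the algorithm, and Section~\ref{sec:end} concludes. Three technical lemmas are proved in the appendices.

\subsection{Notation and terminology}
We write $[m]=\{1,\dots,m\}$, $B_\rho$ for the Euclidean ball of radius $\rho$ about the origin, and $\prox_\Gamma(g)$ for the minimizer of $\Gamma+\frac12\|\cdot-g\|^2$. A function is $L$-smooth if its gradient is $L$-Lipschitz. An \emph{evaluation} returns $f_i(x)$ and $\n f_i(x)$ for a chosen pair $(i,x)$. Only evaluations are counted, and the query points are unrestricted. Let $\N(m,n,\kappa,T)$ be the least number of evaluations with which some randomized method returns an $\e$-stationary point, with probability at least $1/2$, on every instance of \eqref{prob}--\eqref{assum}.

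We assume $T\ge1$ and put $\iota:=\log(4mn\kappa T)$. A tilde hides powers of $\iota$. The letters $c$ and $C$ denote small and large absolute constants, which may differ between occurrences. We often use the following standard fact. If $u$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, and $x'$ is the projection of a fixed vector $x$ onto that subspace, then
\begin{equation}\label{sphere}
\Pr\{|\la u,x\ra|>\delta\|x'\|\}\le2\exp(-d\delta^2/4).
\end{equation}

\section{Lower complexity bounds}\label{sec:lower}
In this section we prove \eqref{rate}. Subsection~\ref{sec:con} describes the hard instance and states the result. Subsection~\ref{sec:ana} contains the analysis.

\subsection{The Construction}\label{sec:con}
Fix two smooth nondecreasing functions $\chi$ and $P$ on $\R$ such that
\[
\chi=0\text{ on }(-\infty,0],\quad \chi=1\text{ on }[1,\infty),\qquad
P=0\text{ on }(-\infty,1],\quad P'\ge6\text{ on }[2,5],\quad P=\bar p\text{ on }[6,\infty).
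\]
Let $\rho_0:=25+2\bar p\max\chi'$. Fix also a smooth $1$-Lipschitz radial map $\Pi$ into $B_2$ that is the identity on $B_1$ and whose second derivative is bounded by an absolute constant. Put $\Pi_\rho v:=\rho\Pi(v/\rho)$.

The input of the construction is a sequence of proximal problems for one convex function.

\begin{definition}\label{def:fam}
Let $k\ge1$ and $0\le j_0\le k$. A \emph{proximal family} of depth $k$ is a random collection of convex $L_0$-smooth functions $\Gamma_1,\dots,\Gamma_m\ge0$ of a variable $z=(s,y)$, together with vectors $s_\lbd,g_\lbd,e_\lbd$ for $\lbd\in[2^k]$, such that the following hold.
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item $\|e_\lbd\|=1$ and $\|g_\lbd\|\le24$. The \emph{keys} $s_\lbd$ are deterministic, have norm at most $24\cdot2^{j_0/2}$, and are constant on each of the $2^{k-j_0}$ consecutive \emph{groups} of $2^{j_0}$ indices.
\item $\Gamma:=\frac1m\sum_i\Gamma_i$ vanishes at $0$ and at every $(s_\lbd,0)$.
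\item With probability at least $7/8$, $\la(0,e_\lbd),\prox_\Gamma(s_\lbd,g_\lbd)\ra\ge4$ for all $\lbd$.
\end{enumerate}
\end{definition}

We measure the difficulty of a family by a game. The player is initially told $g_1$. In one move the player submits $(i,z,\hat y)$ with $\|\hat y\|\le2\rho_0$, and receives $\Gamma_i(z)$ and $\n\Gamma_i(z)$. The move \emph{hits} $\lbd$ if $\la e_\lbd,\hat y\ra\ge1$. The player wins by hitting $2^k$. Until then, after each move the player is told the largest index $\lbd$ hit so far, together with $e_1,\dots,e_\lbd$ and $g_1,\dots,g_{\lbd+1}$. The family is \emph{$Q$-hard} if no player wins within $Q$ moves with probability above $1/8$.

We now turn a family into a nonconvex function. View $[2^k]$ as the leaves of a complete binary tree, ordered from left to right. Leaves have level $0$ and the root has level $k$. The children of a node $\nu$ are $\nu0$ and $\nu1$. The variable is $v=(z,v_1,\dots,v_k)$, and all nodes of level $j$ share the block $v_j\in\R^{\lfloor n/(4k)\rfloor}$. Put $R_j:=2^{j/2}$, and $\rho_j:=CkR_j$ for $j\ge1$.

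Each node $\nu$ of level $j\ge1$ receives an independent, uniformly random orthonormal pair $u_\nu,u'_\nu$. For such nodes $\nu$ and for leaves $\lbd$, define
\[
a_\nu:=\la u_\nu,\Pi_{\rho_j}v_j\ra/R_j,\qquad b_\nu:=\la u'_\nu,\Pi_{\rho_j}v_j\ra/R_j,\qquad b_\lbd:=\la e_\lbd,\Pi_{\rho_0}y\ra .
\]
Every node, including each leaf, has a \emph{flag} $\theta_\nu:=\chi(b_\nu-2)$. For a leaf let $\Psi_\lbd:=\la g_\lbd,\Pi_{\rho_0}y\ra+48\rho_0$. For a node of level $j\ge1$ let
\begin{align}
\Psi_\nu:={}&[1-\chi(a_\nu-2)]\left[\Psi_{\nu0}+R_j^2\theta_{\nu0}P(a_\nu+3)\right]+\chi(a_\nu-2)E_j\nonumber\\
&+\chi(a_\nu-3)\left[\Psi_{\nu1}+R_j^2\theta_{\nu1}P(b_\nu+3)\right]+R_j^2[P(a_\nu)+P(b_\nu)].\label{rec}
\end{align}
At level $j_0$ we also add to $\Psi_\nu$ the term $\la s_\lbd,\Pi_{\bar\rho}s\ra+2\bar\rho^2$. Here $s_\lbd$ is the common key of the leaves of $\nu$, and $\bar\rho:=24R_{j_0}+\rho_0$.

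The constants are $D_j:=C(j+1)2^j$ and $E_j:=D_{j-1}+\bar pR_j^2$. By induction, $0\le\Psi_\nu\le2E_j+\O(2^j)\le D_j$. In particular, both brackets in \eqref{rec} that contain a child lie in $[0,E_j]$. With $\Psi:=\Psi_{\rm root}$, the hard instance is
\begin{equation}\label{inst}
F_i(v):=\Gamma_i(z)+\tfrac12\|v\|^2-\Psi(v),\qquad F:=\tfrac1m\textstyle\sum_iF_i .
\end{equation}

A node first runs its left child. The flag of that child pushes $a_\nu$ up, which switches the left child off and the right child on. The constant $E_j$ compensates for the decrease lost in the switch, so the lower blocks can be used again. The flag of the right child then pushes $b_\nu$ up and raises the flag of $\nu$.

We can now state the main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, if $\kappa\ge m\ge1$ and $\min\{n,T\}\ge C\iota^4$, then
\[
\N(m,n,\kappa,T)\ \ge\ c\,\iota^{-4}\,T\min\{\sqrt{m\kappa},\ n+m\sqrt n\}.
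\]
\end{theorem}

The assumption on $n$ depends on $\e$ only through a logarithm. For instance, when $m$ and $\kappa$ are polynomial in $n$, the theorem covers values of $T$ up to $\exp(cn^{1/4})$ for large $n$. By Markov's inequality, the same bound holds for methods that guarantee $\mathbb E\|\n f(x)\|^2\le\e/2$.

\subsection{Analysis of the construction}\label{sec:ana}
Throughout this subsection $k=\O(\iota)$ and $n\ge C\iota^4$. We begin with bounds on the derivatives of $\Psi$.

\begin{lemma}\label{lem:der}
At every point, $\|\n^2\Psi\|=\O(k^2)$, $\|\n_y\Psi\|\le\rho_0-1$, $\|\n_s\Psi\|\le24R_{j_0}$, and $\|\n_{v_j}\Psi\|\le\rho_j-1$ for $j\ge1$.
\end{lemma}
\begin{proof}
At any point, one of the two gates $1-\chi(a_\nu-2)$ and $\chi(a_\nu-3)$ vanishes together with its derivatives. So only one path from the root to a leaf contributes. Expand \eqref{rec} along this path. Level $l$ contributes its own terms, meaning those that do not contain $\Psi_{\nu0}$ or $\Psi_{\nu1}$, multiplied by one gate from each level $j>l$.

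The own terms have size $\O(kR_l^2)$, gradient $\O(kR_l)$ and Hessian $\O(k)$. Since $\sum_{j>l}R_j^{-1}=\O(R_l^{-1})$, the product of the gates lies in $[0,1]$ and has gradient $\O(R_l^{-1})$ and Hessian $\O(R_l^{-2})$. Each level thus adds $\O(k)$ to the Hessian of $\Psi$.

The block $v_j$ occurs only in the contributions with $l\le j+1$. Hence $\|\n_{v_j}\Psi\|\le\sum_{l\le j+1}\O(kR_l^2/R_j)=\O(kR_j)$. These estimates hold uniformly over all radii $\rho_j\ge R_j$, so we can choose the constant in $\rho_j$ afterwards. The variable $s$ occurs only in the key term. The variable $y$ occurs only in $\Psi_\lbd$ and $\theta_\lbd$, which contribute at most $24$ and $2\bar p\max\chi'$ to $\|\n_y\Psi\|$.
\end{proof}

The next lemma shows that the counter cannot stop early.

\begin{lemma}\label{lem:stat}
If the event in (C) holds and $\|\n F(v)\|\le1/2$, then $b_{\rm root}>5$.
\end{lemma}
\begin{proof}
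By Lemma~\ref{lem:der}, $\|v_j\|<\rho_j$ for $j\ge1$, so $\Pi_{\rho_j}$ is the identity near $v_j$.

We first descend the tree. Call a node \emph{active} if all the gates leading to it equal $1$ near $v$. The root is active. If $\nu$ is active and has level $j\ge1$, then near $v$ the function $\Psi$ depends on $v_j$ only through $\Psi_\nu+t\theta_\nu$, where $t\ge0$ is determined by the higher blocks. By \eqref{rec} and the bounds on the brackets, the partial derivatives in $a_\nu$ and $b_\nu$ satisfy $\partial_a\Psi\ge R_j^2P'(a_\nu)$ and $\partial_b\Psi\ge R_j^2P'(b_\nu)$. Taking the components of $\n F$ along $u_\nu$ and $u'_\nu$ gives
\begin{equation}\label{ab}
a_\nu\ge R_j^{-2}\partial_a\Psi-\tfrac12,\qquad b_\nu\ge R_j^{-2}\partial_b\Psi-\tfrac12 .
\end{equation}
Hence $a_\nu,b_\nu\in[-\frac12,2)\cup(5,\infty)$. If $a_\nu<2$ then $\nu0$ is active, and otherwise $\nu1$ is active. We thus arrive at an active leaf $\lbd$.

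Since $0$ minimizes $\Gamma$, we have $\la\n\Gamma(z),z\ra\ge0$. Therefore $\|z\|\le\|\n_z\Psi\|+\frac12<\bar\rho$, and $\n_s\Psi=s_\lbd$. The point $(s_\lbd,0)$ also minimizes $\Gamma$, and the same argument gives $\|z-(s_\lbd,0)\|\le\|\n_y\Psi\|+\frac12<\rho_0$. Consequently $\n_y\Psi=g_\lbd+te_\lbd$ for some $t\ge0$, and
\[
z=\prox_\Gamma\big((s_\lbd,g_\lbd+te_\lbd)+\n_zF(v)\big).
\]
The proximal map is monotone and nonexpansive, so (C) gives $b_\lbd\ge7/2$. Thus $\theta_\lbd=1$.

We now ascend. Suppose that the active child of $\nu$ has flag $1$. If this child were $\nu0$, then $a_\nu\in[-\frac12,2)$ and $\partial_a\Psi\ge R_j^2P'(a_\nu+3)\ge6R_j^2$, contradicting \eqref{ab}. So it is $\nu1$, and the same argument excludes $b_\nu<2$. Hence $b_\nu>5$ and $\theta_\nu=1$. Induction up to the root completes the proof.
\end{proof}

\begin{lemma}\label{lem:sim}
If the family is $Q$-hard and $Q\le e^{\O(\iota)}$, then any method using at most $Q$ evaluations of \eqref{inst} returns a point with $\|\n F\|\le1/2$ with probability at most $3/8$.
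\end{lemma}
\begin{proof}
We build a player that draws the vectors $u_\nu,u'_\nu$ and simulates the method. For a query $(i,v)$, the player submits $(i,z,\Pi_{\rho_0}y)$. Suppose that the game is not yet won after this move. Let $\lbd-1$ be the largest index hit so far, with $\lbd=1$ if there is none. Then $b_{\lbd'}<1$ at $v$ for all leaves $\lbd'\ge\lbd$.

Call a node \emph{finished} if all its leaves precede $\lbd$. Call $u_\nu$ \emph{open} if $\nu0$ is finished, and call $u'_\nu$ open if $\nu$ is finished. The player answers from \eqref{rec} and \eqref{inst}, replacing by zero every vector that is not open and every $e_{\lbd'}$ or $g_{\lbd'}$ not yet disclosed.

This answer is correct if all coordinates $a_\nu,b_\nu$ of vectors that are not open are less than $1$ at $v$. Indeed, consider a node $\nu$ above $\lbd$. Its child containing $\lbd$ has zero flag near $v$, and $P(b_\nu)=0$. If that child is $\nu0$, then $a_\nu<1$ and \eqref{rec} reduces to $\Psi_{\nu0}$. If it is $\nu1$, then \eqref{rec} involves only $\Psi_{\nu1}$, the open vector $u_\nu$, and the finished node $\nu0$.

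In the simulation, each query and the output depend only on vectors opened earlier. Apply \eqref{sphere} with $\delta=c/k$ and take a union bound. Since $n\ge Ck^3\iota$, with probability at least $7/8$ the above condition holds at every query and at the output. The game is won with probability at most $1/8$, and the event in (C) fails with probability at most $1/8$. Outside these three exceptions, the simulation is exact and the output has $b_{\rm root}<1$. Lemma~\ref{lem:stat} then applies.
\end{proof}

It remains to supply hard families. The next two lemmas are proved in Appendices~\ref{app:one} and \ref{app:two}. In both, the dimension of $z$ is at most $3n/4$.

\begin{lemma}\label{lem:one}
If $N$ is a positive multiple of $m$ with $N\le cn/\iota$, then there is a $(c2^kN)$-hard family of depth $k$ with $L_0=\O(N^2\iota/m)$.
\end{lemma}

\begin{lemma}\label{lem:two}
If $m\ge2$ and $N\ge1$ is a power of two with $N\le c\sqrt{n/\iota}$, then there is a $(c2^kmN)$-hard family of depth $k$ with $L_0=\O(mN^2)$.
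\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Lambda:=C\iota^2$, and let $k$ be the largest integer with $4\Lambda D_k\le T$. Then $1\le k=\O(\iota)$ and $2^k\ge cT/\iota^3$. By Lemma~\ref{lem:der}, the function $\frac12\|v\|^2-\Psi$ is $(\Lambda/2)$-smooth.

Take a family with $L_0\le\kappa\Lambda/2$. Pad $v$ to dimension $n$ with coordinates that enter only $\|v\|^2$, and set
\[
f_i(x):=\frac{\mu\tau^2}{\Lambda}F_i(x/\tau),\qquad\tau:=\frac{2\Lambda\sqrt\e}{\mu}.
\]
Each $f_i$ is $L$-smooth, and $f_i+\frac\mu2\|\cdot\|^2$ is convex. Since $F(0)-\inf F\le D_k$, we have $f(0)-\inf f\le4\Lambda D_k\e/\mu\le D^0$. Moreover, $x$ is $\e$-stationary exactly when $\|\n F(x/\tau)\|\le1/2$. By Lemma~\ref{lem:sim}, a $Q$-hard family therefore gives $\N\ge Q$.

If $m\le cn/\iota$, use Lemma~\ref{lem:one} with the largest admissible $N\le\sqrt{m\kappa}$. If $m\ge2$, use Lemma~\ref{lem:two} with the largest admissible $N\le\sqrt{\kappa/m}$. These choices exist because $\kappa\ge m$, and both give $L_0=\O(\kappa\iota)\le\kappa\Lambda/2$. We obtain, respectively,
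\[
\N\ge c\iota^{-4}T\min\{\sqrt{m\kappa},n\}\qquad\text{and}\qquad\N\ge c\iota^{-4}T\min\{\sqrt{m\kappa},m\sqrt n\}.
\]
The first bound proves the theorem when $m\le\sqrt n$, and the second when $m>\sqrt n$.
\end{proof}

\section{An algorithm for problems with many components}\label{sec:upper}
In this section we show that the term $m\sqrt n$ in Theorem~\ref{thm:lower} is attained, up to logarithmic factors, when $m$ is large relative to $n$.

\subsection{The Algorithm}
The outer scheme, called RapPath, is a proximal-point method. After rescaling, each of its subproblems has the form
\begin{equation}\label{sub}
\min_{x\in B_1}\textstyle\sum_{i=1}^mh_i(x),\qquad h_i\text{ convex, differentiable and $1$-Lipschitz on }B_1 .
\end{equation}
For the analysis, we extend each $h_i$ from $B_1$ to a convex $1$-Lipschitz function on $\R^n$.

\begin{algorithm}[ht]
\caption{RapPath for nonconvex finite-sum optimization}\label{alg:out}
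\begin{algorithmic}
\STATE Set $\bar x=0$ and compute $\n f_i(\bar x)$ for all $i$.
\WHILE{$\|\n f(\bar x)\|^2>\e$}
\STATE Set $\rho=\|\n f(\bar x)\|/\mu$ and $h_i(x)=\left[f_i(\bar x+\rho x)-\rho\la\n f_i(\bar x)-\n f(\bar x),x\ra+\mu\rho^2\|x\|^2\right]/(4L\rho^2)$.
\STATE Run Algorithm~\ref{alg:in} with $\eta=1/(256\kappa^3T)$ and $\zeta=1/(66T)$ to obtain $x^+$.
\STATE Replace $\bar x$ by $\bar x+\rho x^+$ and compute $\n f_i(\bar x)$ for all $i$.
\ENDWHILE
\RETURN $\bar x$.
\end{algorithmic}
\end{algorithm}

The inner method, RaPath, solves \eqref{sub} to accuracy $\eta$ with failure probability $\zeta$. Put $\omega:=\log(mn/(\eta\zeta))$ and $r:=1/100$. The method draws a small random set $S\subseteq[m]$ and rewrites \eqref{sub} as the minimization of $\Phi$ over $K$, where
\[
K:=\{w=(x,t):x\in B_1,\ t\ge\textstyle\sum_{i\in S}h_i(x)\},\qquad\Phi(w):=t+H(x),\qquad H:=\sum_{i\notin S}h_i .
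\]
For $\theta=(\theta_x,\theta_t)$ with $\theta_t<0$, let $\pi_\theta$ be the probability measure on $K$ with density proportional to $e^{\la\theta,w\ra}$. Denote its mean by $z(\theta)$ and its covariance by $\Sigma(\theta)$. The local norms are $\|u\|_\theta^2:=u^\top\Sigma(\theta)u$ and $|w|_\theta^2:=w^\top\Sigma(\theta)^{-1}w$. The $x$-marginal of $\pi_\theta$ is proportional to $e^{-V}$, where
\begin{equation}\label{V}
V(x):=|\theta_t|\textstyle\sum_{i\in S}h_i(x)-\la\theta_x,x\ra .
\end{equation}
Given $x$, the variable $t$ is a shifted exponential.

We use polynomial-time sampling of log-concave measures \cite{LV06,LV07,KV}. If $V$ is convex and $e^{\O(\omega)}$-Lipschitz on $B_1$, then a point within total variation distance $e^{-C\omega}$ of the density proportional to $e^{-V}$ can be drawn with $(n\omega)^{\O(1)}$ values of $V$. Log-concave marginals have exponential tails. So $(n\omega)^{\O(1)}$ independent points give, with probability $1-e^{-C\omega}$, estimates satisfying
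\begin{equation}\label{est}
|\hat z-z(\theta)|_\theta\le r^2,\qquad(1-r)\Sigma(\theta)\preceq\hat\Sigma\preceq(1+r)\Sigma(\theta).
\end{equation}
Let $c_1$ be an absolute constant such that Step 1 below needs at most $(n\omega)^{c_1}$ values of $V$. We treat the samples as exact and include the total variation errors in the failure probability.

\begin{algorithm}[ht]
\caption{RaPath for solving subproblem \eqref{sub}}\label{alg:in}
\begin{algorithmic}
\STATE Put each $i$ in $S$ independently with probability $p=(n\omega)^{-c_1}$. Set $\beta=r/m$, $\theta=(0,-\beta)$, $J=\lceil C\omega\rceil$.
\LOOP
\STATE 1. By sampling from $\pi_\theta$, obtain $\hat z=(y,\hat t)$ and $\hat\Sigma$ as in \eqref{est}, and $J$ further points $w_j=(x_j,t_j)$. Write $|w|^2=w^\top\hat\Sigma^{-1}w$ and $E=\{w:|w-\hat z|\le1/10\}$.
\STATE 2. For $i\notin S$, let $\ell_i$ be the linearization of $h_i$ at $y$, and let $d_i=h_i-\ell_i$. Let $\sigma_i$ be the $\lceil0.8J\rceil$-th smallest of $d_i(x_1),\dots,d_i(x_J)$.
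\STATE 3. Set $U=\sum_{i\notin S}\min\{1,\beta\sigma_i\}$ and $W=Cn\omega(1+U)$. Put each $i\notin S$ in $I$ independently with probability $q_i=\min\{1,W\beta\sigma_i+1/m\}$. Set $\hat H=\sum_{i\notin S}\ell_i+\sum_{i\in I}d_i/q_i$.
\STATE 4. By the ellipsoid method, find $w^+=(x^+,t^+)\in E$ that minimizes $\beta[t+\hat H(x)]+\la\theta,w\ra+\frac12|w-\hat z|^2$ over $E$ to accuracy $r^4$. If $\beta\ge2(n+1)/\eta$, return $x^+$.
\STATE 5. Let $\theta^+$ be the projection of $\theta+\hat\Sigma^{-1}(w^+-\hat z)$ onto $B_{m\beta}\times\{-\beta\}$ in the norm $(u^\top\hat\Sigma u)^{1/2}$. Let $\beta^+=(1+r/(8\sqrt{n+1}))\beta$. Replace $(\theta,\beta)$ by $(\theta^+,\beta^+)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The measure $\pi_\theta$ depends on few components, so we can afford to sample it. Its samples lie in a region where most of the other components are nearly linear. Step 2 detects the exceptions with $\O(\omega)$ evaluations of each component.

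\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0$ with the following property. Under \eqref{assum}, with probability at least $1/2$, Algorithm~\ref{alg:out} returns an $\e$-stationary point within $\O\big(T[m\sqrt n\,\iota^2+(n\iota)^{c_0}]\big)$ evaluations.
\end{theorem}

If the center-of-gravity method replaces Algorithm~\ref{alg:in}, the same outer analysis gives $\N=\O(Tmn\iota)$. The bound of \cite{LY} for RapGrad and Markov's inequality give $\N=\O(T(m+\sqrt{m\kappa})\iota)$. Combining these three upper bounds with Theorem~\ref{thm:lower}, we obtain the following.

\begin{corollary}\label{cor}
Let $\kappa\ge m$ and $\min\{n,T\}\ge C\iota^4$. Suppose that $m\ge n^{c_0}$, or $m\le\iota$, or $\kappa\le mn+n^2/m$. Then
\[
\N(m,n,\kappa,T)=\tilde\Theta\left(T\min\{\sqrt{m\kappa},\ n+m\sqrt n\}\right).
\]
\end{corollary}

In particular, under these assumptions with $m\ge n^{c_0}$, the bound of RapGrad is optimal for $n\ge\kappa/m$. For smaller $n$ it exceeds the optimal one by the factor $\sqrt{\kappa/(mn)}$. Both statements hold up to logarithmic factors.

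\subsection{Convergence analysis for RapPath}
The function $\mathcal A(\theta):=\log\int_Ke^{\la\theta,w\ra}dw$ has gradient $z(\theta)$ and Hessian $\Sigma(\theta)$. It is self-concordant, because $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$ for every centered log-concave real variable $X$ \cite[Lemma~2]{BE}. Hence, with $s=\|\theta'-\theta\|_\theta$, the standard inequalities \cite[Section~4.1]{Nes} give
\begin{gather}
\la z(\theta')-z(\theta),\theta'-\theta\ra\ge s^2/(1+s),\label{sc1}\\
(1-s)\|u\|_\theta\le\|u\|_{\theta'}\le\frac{\|u\|_\theta}{1-s},\qquad|z(\theta')-z(\theta)-\Sigma(\theta)(\theta'-\theta)|_\theta\le\frac{s^2}{1-s}\qquad(s<1).\label{sc2}
\end{gather}
For any log-concave density proportional to $e^{-V}$ on $\R^d$, one has $\mathbb EV-\inf V\le d$ \cite{BobM} and ${\rm Var}\,V\le d$ \cite{FMW}. Thus
\begin{equation}\label{bar}
\la\theta,w-z(\theta)\ra\le n+1\quad\text{for }w\in K,\qquad\|\theta\|_\theta\le\sqrt{n+1}.
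\end{equation}
We first describe the path that the method follows.

\begin{lemma}\label{lem:path}
For each $\beta>0$ there is $\theta_\beta\in B_{m\beta}\times\{-\beta\}$ such that $z_\beta:=z(\theta_\beta)$ satisfies $-\theta_\beta\in\beta\,\partial\Phi(z_\beta)$. Moreover, $\Phi(z_\beta)-\min_K\Phi\le(n+1)/\beta$ and $\|\theta_{\beta^+}-\theta_\beta\|_{\theta_\beta}\le r/3$.
\end{lemma}
\begin{proof}
The conjugate $H^*$ has domain in $B_m$, so $\mathcal A(-\beta g,-\beta)+\beta H^*(g)$ has a minimizer $g$. Its optimality condition shows that $\theta_\beta=-\beta(g,1)$ has the first property. The bound on $\Phi(z_\beta)$ follows from the subgradient inequality and \eqref{bar}.

Let $\tilde\theta=(\beta^+/\beta)\theta_\beta$ and $s=\|\theta_{\beta^+}-\tilde\theta\|_{\tilde\theta}$. By \eqref{bar}, $s_0:=\|\theta_\beta-\tilde\theta\|_{\tilde\theta}\le r/8$. Monotonicity of $\partial\Phi$ gives $\la\theta_{\beta^+}-\tilde\theta,z_{\beta^+}-z_\beta\ra\le0$. By \eqref{sc1} and \eqref{sc2},
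\[
\frac{s^2}{1+s}\le\la\theta_{\beta^+}-\tilde\theta,z_\beta-z(\tilde\theta)\ra\le\frac{ss_0}{1-s_0}.
\]
Hence $s\le s_0/(1-2s_0)$, and $\|\theta_{\beta^+}-\theta_\beta\|_{\theta_\beta}\le(s+s_0)/(1-s_0)\le r/3$.
\end{proof}

The next lemma says that the model in Step 3 is accurate and has few terms. Its proof is in Appendix~\ref{app:model}.

\begin{lemma}\label{lem:model}
Let $\eta,\zeta\in(0,1/2]$. With probability at least $1-\zeta$, we have $|S|=\O(pm+\omega)$, and in every iteration \eqref{est} holds, $E\subseteq K$, $\beta|\hat H-H|\le r^4$ on $E$, and $|I|=\O(n^4\omega^3/p^2)$.
\end{lemma}

\begin{lemma}\label{lem:inner}
On the event of Lemma~\ref{lem:model}, Algorithm~\ref{alg:in} solves \eqref{sub} to accuracy $\eta$ with $\O(m\sqrt n\,\omega^2+(n\omega)^{c_0})$ evaluations.
\end{lemma}
\begin{proof}
We show that $\|\theta_\beta-\theta\|_\theta\le r$ at the start of every iteration. Initially this holds because $x\in B_1$ and $\beta=r/m$.

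Assume it holds now, and put $e:=z_\beta-\hat z-\hat\Sigma(\theta_\beta-\theta)$. By \eqref{sc2} and \eqref{est}, $|e|_\theta\le r^2/(1-r)+2r^2$. Hence $|e|\le4r^2$ and $|z_\beta-\hat z|\le2r$, so $z_\beta\in E$. The function
\[
G(w):=\beta\Phi(w)+\la\theta,w\ra+\tfrac12|w-\hat z|^2
\]
is $1$-strongly convex in $|\cdot|$ and has the subgradient $\hat\Sigma^{-1}e$ at $z_\beta$. Step 4 and Lemma~\ref{lem:model} give $G(w^+)\le G(z_\beta)+3r^4$. Therefore $\frac12|w^+-z_\beta|^2-|e||w^+-z_\beta|\le3r^4$, which implies $|w^+-z_\beta|\le9r^2$.

The point projected in Step 5 equals $\theta_\beta+\hat\Sigma^{-1}(w^+-z_\beta+e)$, and $\theta_\beta$ lies in the target set. So $\|\theta^+-\theta_\beta\|_\theta\le14r^2$ and $\|\theta^+-\theta\|_\theta\le2r$. By Lemma~\ref{lem:path} and \eqref{sc2},
\[
\|\theta_{\beta^+}-\theta^+\|_{\theta^+}\le\frac1{1-2r}\left(14r^2+\frac r{3(1-r)}\right)\le r,
\]
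which completes the induction.

The bound on $G(w^+)$ and \eqref{bar} also give $\beta[\Phi(w^+)-\Phi(z_\beta)]\le10r^2\sqrt{n+1}+2r^2+3r^4\le n+1$. Since $w^+\in K$, at termination $\sum_ih_i(x^+)\le\Phi(w^+)\le\min_K\Phi+\eta$.

There are $\O(\sqrt n\,\omega)$ iterations. Step 1 costs $|S|(n\omega)^{c_1}=\O(m+\omega(n\omega)^{c_1})$ evaluations, and Step 2 costs $\O(m\omega)$. The objective in Step 4 varies by $e^{\O(\omega)}$ on $E$, so this step costs $\O(n^2\omega|I|)=(n\omega)^{\O(1)}$ evaluations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $f(\bar x)\le f(0)$, so that $\|\n f(\bar x)\|^2\le2LD^0$. The function $\psi:=f+\mu\|\cdot-\bar x\|^2$ is $\mu$-strongly convex and $3L$-smooth, and its minimizer lies within distance $\rho$ of $\bar x$. The functions $h_i$ satisfy the assumptions in \eqref{sub}. A successful inner call therefore gives a point $x=\bar x+\rho x^+$ with
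\[
\psi(x)-\min\psi\le4L\rho^2\eta\le\e/(32L),\qquad\text{and hence}\qquad\|\n\psi(x)\|\le\sqrt\e/2 .
\]
If $x$ is not $\e$-stationary, then $2\mu\|x-\bar x\|\ge\sqrt\e/2$, and
\[
f(x)\le f(\bar x)+\frac\e{32L}-\frac\e{16\mu}\le f(\bar x)-\frac\e{32\mu}.
\]
So the method stops after at most $32T+1\le33T$ successful calls. The probability that one of these calls fails is at most $33T\zeta=1/2$. Since $\omega=\O(\iota)$, Lemma~\ref{lem:inner} gives the bound.
\end{proof}

\section{Concluding remarks}\label{sec:end}
For unconstrained problems with $\kappa\ge m$, and with $n$ and $T$ at least polylogarithmic, we have determined the complexity of \eqref{prob} up to logarithmic factors in the three regimes of Corollary~\ref{cor}. In each regime, solving the proximal subproblems one at a time is optimal. Information carried over from earlier subproblems can save only logarithmic factors in the worst case.

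Our bounds do not match in general when $\iota<m<n^{c_0}$ and $\kappa>mn+n^2/m$. A method solving \eqref{sub} with $\tilde\O(n+m\sqrt n)$ evaluations would close this gap. We have not tried to minimize $c_0$. It is large, and RapPath is meant to establish the complexity rather than to be used in practice. The case $\kappa<m$ and the multi-block problem of \cite{LY} are not treated here.

\appendix
\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
In this appendix and the next, $A:=12$, $d:=\lfloor n/4\rfloor$ and $\delta:=\sqrt{C\iota/n}$. With this $\delta$, the bound \eqref{sphere} survives a union over $e^{\O(\iota)}$ events, and $2\rho_0\delta<1$. It suffices to consider deterministic players. We also use the following consequence of convexity. If $z=\prox_\Gamma(g)$ and $\Gamma(z')=0$, then
\begin{equation}\label{vi}
\Gamma(z)+\|z-z'\|^2+\la z'-g,z-z'\ra\le0 .
\end{equation}

\paragraph{The family.}
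We omit the variable $s$, take $j_0=0$, and write $y=(w,x)\in\R^d\times\R^d$. The assumption on $N$ gives $2A\delta(1+\sqrt N)\le1$ and $N\le d/2$. Independently for each $\lbd$, draw a uniform unit vector $\alpha_\lbd$, a uniform orthonormal system $u_{\lbd ij}$ with $i\in[m]$ and $j\in[N/m]$, and independent exponential offsets $o_{\lbd ij}$ of rate $\gamma:=C\iota$. Define the \emph{pieces} and their maxima by
\[
\ell_{\lbd ij}(y):=\la\alpha_\lbd,w\ra-\sqrt N\la u_{\lbd ij},x\ra-2-o_{\lbd ij},\qquad\phi_i(y):=A\max\{0,\ \|y\|-2A,\ \max_{\lbd,j}\ell_{\lbd ij}(y)\}.
\]
The function $\phi_i$ is $G$-Lipschitz with $G=A\sqrt{N+1}$. Put $h:=m/(N\gamma)<1$ and $L_0:=2G^2/(Ah)=\O(N^2\iota/m)$. Let
\[
\Gamma_i(y):=\min_{y'}\{\phi_i(y')+\tfrac{L_0}2\|y'-y\|^2\},\qquad g_\lbd:=(2A\alpha_\lbd,0),\qquad e_\lbd:=\big(0,N^{-1/2}\textstyle\sum_{i,j}u_{\lbd ij}\big).
\]
Then $\Gamma_i$ is convex and $L_0$-smooth, and $\max\{0,\phi_i-Ah/4\}\le\Gamma_i\le\phi_i$. The minimizer $y'$ lies within distance $G/L_0$ of $y$. Hence deleting pieces that lie more than $h$ below $\phi_i(y)/A$ at $y$ changes neither $\Gamma_i(y)$ nor $\n\Gamma_i(y)$. Properties (A) and (B) are immediate.

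\paragraph{Property (C).}
Put $y'_\lbd:=(A\alpha_\lbd,0)+Ae_\lbd$. With probability at least $7/8$, all offsets are at most $1$, and by \eqref{sphere} every piece with first index different from $\lbd$ is negative at $y'_\lbd$, for every $\lbd$. The pieces with index $\lbd$ are also negative there, so $\Gamma(y'_\lbd)=0$.

Let $y=\prox_\Gamma(g_\lbd)$, $a=\la\alpha_\lbd,w\ra$ and $b=\la e_\lbd,y\ra$. Bounding each maximum below by an average gives $\Gamma(y)\ge A(a-b-3)-A/4$. The last term in \eqref{vi} equals $-A(a-b)$. Therefore $\|y-y'_\lbd\|^2\le39$, and $b\ge12-\sqrt{39}>4$.

\paragraph{Hardness.}
Consider a modified game played in stages. At the start of stage $\lbd$, we disclose $\alpha_\lbd$ and all data with smaller first index. On a move $(i,y,\hat y)$, we disclose the index, vector and offset of each undisclosed piece $\ell_{\lbd ij}$ whose value at $y$ is within $h$ of the largest such value. We then answer using only the disclosed pieces. The stage ends when $\lbd$ is hit.

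In this game, the moves of stage $\lbd$ are independent of the data with larger first index. By \eqref{sphere}, with probability at least $49/50$, no move hits a larger index, and every piece with a larger index is at most
\[
\|y\|/(2A)-2\le\max\{0,\|y\|-2A\}-1
\]
at every query $y$. On this event the modified game reproduces the real one.

We claim that a move discloses at most two pieces in expectation. Condition on all the vectors and on the history. The history says only that each undisclosed offset exceeds some threshold, so these offsets are independent shifted exponentials. Condition further on the index and value of the largest undisclosed piece of component $i$. The other offsets remain independent shifted exponentials. So each of the other pieces lies within $h$ of the largest with probability at most $\gamma h=m/N$. This proves the claim.

Let $t=\lfloor cN\rfloor$. With probability at least $199/200$, the first $t$ moves of a stage disclose at most $400t$ pieces. These pieces contribute at most $2\rho_0\sqrt{400t/N}<1/2$ to $\la e_\lbd,\hat y\ra$. To control the other pieces, fix a list specifying which pieces are disclosed at which move. There are at most $(tN+1)^{400t}=e^{\O(t\iota)}$ such lists. For a fixed list and move, $\hat y$ depends on the vectors of this stage only through those listed before that move. Given these, the sum of the remaining vectors has a uniform direction in their orthogonal complement. By \eqref{sphere}, it contributes $1/2$ or more with probability at most $2e^{-\Omega(n)}$. Since $t\iota\le cn$, a union bound applies.

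Thus, given the past, a stage lasts at most $t$ moves with probability at most $1/100$. By Markov's inequality, with probability at least $49/50$ at least half of the $2^k$ stages last longer than $t$ moves. The family is therefore $(c2^kN)$-hard. \qed

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}
Each proximal problem here is a chain of $N+1$ inequalities, each held by one random component. A common convex set prevents the player from detecting later inequalities by large random queries. Chains in the same group are orthogonal, and the keys prevent different groups from interfering.

\paragraph{The family.}
Write $z=(s,w,x)\in(\R^d)^3$ and $y=(w,x)$. The assumption on $N$ gives $8AN\delta\le1$ and $2N^2\le d/2$. Put
\[
j_0:=\min\{k,\log_2N\},\qquad R:=2A\cdot2^{j_0/2},\qquad h:=1/(A\sqrt N).
\]
Choose keys of norm $R$ such that keys of different groups have inner product at most $R^2/2$. This is possible by \eqref{sphere}. The affine function $r_\lbd(s):=R-\la s_\lbd,s\ra/R$ is nonnegative on $B_R$, vanishes at $s_\lbd$, and is at least $R/2$ at the other keys. If there is more than one group, then $R/2=A\sqrt N$.

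Each $\lbd$ has directions $u_{\lbd,0},u_{\lbd,N+1}$ in the $w$-space and $u_{\lbd,1},\dots,u_{\lbd,N}$ in the $x$-space. In each of the two spaces, the directions of one group form a uniform orthonormal system. These systems are independent. Define
\[
\xi_{\lbd,j}:=\la u_{\lbd,j},w\ra\quad(j=0,N+1),\qquad\xi_{\lbd,j}:=\la u_{\lbd,j},x\ra/h\quad(j\in[N]).
\]
For $j\in[N+1]$, the \emph{link} $(\lbd,j)$ is the half-space
\begin{equation}\label{link}
\xi_{\lbd,j-1}-\xi_{\lbd,j}\le\frac{1+r_\lbd(s)/A}{N+1}.
\end{equation}
Order the links lexicographically. Give each link an \emph{owner}, chosen uniformly among the indices in $[m]$ other than the owner of the preceding link.

Let $K$ be the convex hull of $K_0:=B_R\times B_{2A}\times B_h$ and the sets
\[
\{s_\lbd\}\times B_{2A}\times\{hp_{\lbd,l}\},\qquad p_{\lbd,l}:=A(2-l/N)\textstyle\sum_{j=1}^lu_{\lbd,j},\qquad\lbd\in[2^k],\ l\in[N].
\]
We call these sets \emph{spikes}. Let $K_i$ be the intersection of $K$ with the links owned by $i$. Define
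\[
\Gamma_i:=\tfrac{L_0}2\dist^2(\cdot,K_i),\qquad L_0:=36A^3mN^2,\qquad g_\lbd:=(2Au_{\lbd,0},0),\qquad e_\lbd:=(u_{\lbd,N+1},0).
\]
Each $\Gamma_i$ is convex and $L_0$-smooth, and (A) and (B) hold. Since $4A\delta\le1/(N+1)$, a point satisfies \eqref{link} whenever, for some $t\ge0$,
\begin{equation}\label{safe}
|\xi_{\lbd,j-1}|,\,|\xi_{\lbd,j}|\le2A\delta(1+t\sqrt N)\qquad\text{and}\qquad r_\lbd(s)\ge tA\sqrt N .
\end{equation}

\paragraph{Property (C).}
Put $z'_\lbd:=(s_\lbd,A(u_{\lbd,0}+u_{\lbd,N+1}),hp_{\lbd,N})\in K$. At this point all $\xi_{\lbd,j}$ equal $A$, and the other coordinates of the same group vanish. So the links of this group hold. By \eqref{sphere}, with probability at least $7/8$, the links of the other groups satisfy \eqref{safe} with $t=1$ at every $z'_\lbd$. Then $\Gamma(z'_\lbd)=0$.

Let $z=\prox_\Gamma(s_\lbd,g_\lbd)$, $\Delta=\|z-z'_\lbd\|$, and $Z=\max\{0,\xi_{\lbd,0}-\xi_{\lbd,N+1}-1-r_\lbd(s)/A\}$. The normals of the links of $\lbd$ form a matrix of norm at most $3/h$. So the squared violations of those owned by $i$ sum to at most $9h^{-2}\dist^2(z,K_i)$. All the violations together sum to at least $Z$. By the Cauchy--Schwarz inequality,
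\[
\Gamma(z)\ge\frac{L_0h^2Z^2}{18m(N+1)}\ge AZ^2 .
\]
Since $\|hp_{\lbd,N}\|=1$ and $r_\lbd(s)\le\Delta$, the last term in \eqref{vi} is at least
\[
-A(\xi_{\lbd,0}-\xi_{\lbd,N+1})-\Delta\ge-AZ-A-2\Delta .
\]
Hence $\Delta^2-2\Delta\le A+AZ-AZ^2\le15$. This gives $\Delta\le5$ and $\xi_{\lbd,N+1}\ge7$.

\paragraph{Hardness.}
Consider a modified game in which $u_{1,0}$ is disclosed initially and the links are disclosed in order. When a move queries the owner of the first undisclosed link $(\lbd,j)$, we disclose that link and $u_{\lbd,j}$. If $j=N+1$, we also disclose $u_{\lbd+1,0}$. After this update, the queried index $i$ does not own the first undisclosed link. Every later link involves only undisclosed directions.

Let $\tilde K$ be the convex hull of $K_0$ and the spikes whose directions are all disclosed. We answer the move using the projection $\bar z=(\bar s,\bar w,\bar x)$ of $z$ onto the intersection of $\tilde K$ with the disclosed links owned by $i$. The origin is interior to all these sets. Hence $z-\bar z=q+q'$, where $q$ is normal to $\tilde K$ at $\bar z$, and $q'$ is normal at $\bar z$ to the intersection of those links. We choose $q$ as a function of the disclosed data, and denote its $x$-block by $q_x$.

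Given the history, each undisclosed direction is uniform on the unit sphere orthogonal to the disclosed directions of its group. So with probability at least $49/50$, at every move, the inequality $|\la u,\cdot\ra|\le\delta\|(\cdot)'\|$ of \eqref{sphere} holds for each undisclosed direction $u$ against $\bar w$, $\bar x$, $q_x$ and $\hat y$, in the relevant block. On this event no index with undisclosed $e_\lbd$ is hit. We claim that $\bar z$ is also the projection of $z$ onto $K_i$, so that the modified game reproduces the real one.

First we show that $\bar z\in K_i$. Consider an undisclosed link $(\lbd,j)$ owned by $i$. Write $\bar z$ as a convex combination of points of $K_0$ and of disclosed spikes. Let $t$ be the total weight of the spikes outside the group of $\lbd$. Then $r_\lbd(\bar s)\ge tA\sqrt N$. The component of $\bar x/h$ orthogonal to the disclosed directions of this group has norm at most $1+2At\sqrt N$, and $\|\bar w\|\le2A$. So \eqref{safe} holds.

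Next we show that $q$ is normal to $K$ at $\bar z$. Consider an undisclosed spike $(\lbd,l)$. Let $l_0<l$ be the number of disclosed directions among $u_{\lbd,1},\dots,u_{\lbd,N}$, and put $\sigma:=A\la q_x,\sum_{j=1}^{l_0}u_{\lbd,j}\ra$. If $\sigma\le\|q_x\|/4$, then
\[
\la q_x,p_{\lbd,l}\ra\le\|q_x\|/2+2AN\delta\|q_x\|\le\|q_x\| .
\]
In this case the maximum of $\la q,\cdot\ra$ on the spike is at most its maximum on $K_0$. Otherwise $l_0\ge1$, and
\[
\la q_x,p_{\lbd,l}-p_{\lbd,l_0}\ra\le(l-l_0)\left(2A\delta\|q_x\|-\sigma/N\right)\le0 .
\]
In this case it is at most the maximum on the disclosed spike $(\lbd,l_0)$. So $\bar z$ maximizes $\la q,\cdot\ra$ over $K$, and the claim follows.

Finally, in the modified game, when a link becomes the first undisclosed one, its owner is uniform on at least $m-1\ge m/2$ indices. The answers do not depend on this owner until it is queried. The link is therefore found within $m/200$ moves with conditional probability at most $1/100$. By Markov's inequality, with probability at least $49/50$ at least half of the $2^k(N+1)$ links take longer. Winning requires all links to be disclosed, so the family is $(c2^kmN)$-hard. \qed

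\section{Proof of Lemma~\ref{lem:model}}\label{app:model}
Each exceptional event below has probability at most $e^{-C\omega}$, so a union bound over components and iterations applies. The bound on $|S|$ is Chernoff's inequality. Step 5 ensures $\beta/2\le|\theta_t|\le\beta$ and $\|\theta_x\|\le m\beta$. Hence the function $V$ in \eqref{V} is $e^{\O(\omega)}$-Lipschitz, and \eqref{est} holds.

\paragraph{Convex sets of large measure.}
Every closed convex set of $\pi_\theta$-measure at least $3/4$ contains $E':=\{w:|w-z(\theta)|_\theta\le1/9\}$. Indeed, a real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr\{X\ge0\}\ge1/e$ \cite[Lemmas~5.4 and 5.5]{LV07}. A half-space that misses a point of $E'$ thus has measure at most $1-1/e+1/9<3/4$. In particular, by \eqref{est}, $E\subseteq E'\subseteq K$.

By Hoeffding's inequality, $\sigma_i$ is at least the $3/4$-quantile of $d_i$ under $\pi_\theta$. The function $d_i$ is convex, so
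\begin{equation}\label{dsig}
0\le d_i\le\sigma_i\quad\text{on }E .
\end{equation}

\paragraph{A bound on $U$.}
Put $s:=1/(100\sqrt n)$, and for a convex function $g$ define
\[
D[g](x,y):=g(x)-g(y)+s^{-1}\left[g(y-s(x-y))-g(y)\right]\ge0 .
\]
This expression is linear in $g$ and vanishes for affine $g$. By convexity, $d_i(x)\le D[h_i](x,y)$.

Let $a_i(x,y):=\min\{1,\beta D[h_i](x,y)\}$. For fixed $x,y$ and $\beta$, we have $\mathbb E\exp(-\sum_{i\in S}a_i)\le\exp(-\frac p2\sum_{i=1}^ma_i)$. Each $a_i$ is $\O(\beta\sqrt n)$-Lipschitz, and the values taken by $\beta$ are deterministic. Apply Markov's inequality on a net of $B_1\times B_1$ with $e^{\O(n\omega)}$ points. This gives, simultaneously for all $x,y\in B_1$,
\begin{equation}\label{unif}
\textstyle\sum_{i=1}^ma_i(x,y)\le\frac2p\left[\sum_{i\in S}a_i(x,y)+Cn\omega\right].
\end{equation}

Call $w_j$ \emph{good} if $V(x_j)\le\min_{B_1}V+40n$ and $|w_j-z(\theta)|_\theta^2\le40(n+1)$. By Markov's inequality, each condition fails with probability at most $1/40$. By Hoeffding's inequality, at least $0.9J$ points are good. For a good point, $\hat z-s(w_j-\hat z)\in E'$. Moreover, $E'$ lies in the convex set $\{w\in K:V(x)\le\min_{B_1}V+40n\}$. Therefore
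\[
\textstyle\sum_{i\in S}a_i(x_j,y)\le2D[V](x_j,y)\le80n(1+1/s)=\O(n^{3/2}).
\]
By \eqref{unif}, $\sum_{i=1}^ma_i(x_j,y)=\O(n^{3/2}\omega/p)$ for every good $w_j$. For each $i\notin S$, at least $0.2J$ points satisfy $d_i(x_j)\ge\sigma_i$, and at least $0.1J$ of these are good. Hence
\[
U\le\frac{10}J\sum_{j\text{ good}}\ \sum_{i=1}^ma_i(x_j,y)=\O(n^{3/2}\omega/p).
\]
Since $\sum_iq_i\le WU+1$, Chernoff's inequality gives $|I|=\O(n^4\omega^3/p^2)$.

\paragraph{Accuracy of the model.}
Fix a point of $E$. Then $\beta(\hat H-H)$ is the sum, over $i\notin S$ with $q_i<1$, of the independent centered variables $(\mathbf 1_{i\in I}/q_i-1)\beta d_i$. By \eqref{dsig}, each is bounded in absolute value by $\beta\sigma_i/q_i\le1/W$, and their variances sum to at most $U/W$. By Bernstein's inequality, $\beta|\hat H-H|>r^4/2$ has probability at most $e^{-Cn\omega}$. Since $q_i\ge1/m$, the function $\hat H-H$ is $\O(m^2)$-Lipschitz. A net with $e^{\O(n\omega)}$ points in the projection of $E$ to $B_1$ now gives $\beta|\hat H-H|\le r^4$ on all of $E$. \qed

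\end{document}
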